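# Update Dynamics from Timestamp Differences: Sharp Rates for Age Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—An observer that downloads a remote object $n$ times and reads its last-modified timestamp can estimate the age distribution of the update process. The known route from there to the inter-update distribution is numerical differentiation, which has cube-root accuracy for bounded densities. We ask whether the same timestamps allow anything better. Suppose that updates form a stationary renewal process with bounded density and finite variance, that the download schedule is independent of it, and that an update interval outlasts a download interval with positive probability. We give an explicit estimator that recovers the age density at rate $n^{-1/2}$, and the update distribution and its rate at $\sqrt{\log n/n}$, with functions compared in $L^2$. For constant or renewal schedules, the last two estimates are locally asymptotically minimax, including the constant, at every density with a Lipschitz logarithm. If no update interval can outlast a download interval, the minimax rate is $n^{-1/3}$.

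## I. INTRODUCTION

Crawlers, caches, and replicas follow remote objects by polling them. An object changes after delays $U_1,U_2,\dots$, while the observer returns after delays $S_1,S_2,\dots$ and misses whatever is overwritten in between. Li, Cline, and Loguinov [1] modeled both sides as renewal processes and studied estimation of the distribution $F$ of $U$. In their *age sampling* scenario, each download reveals the time of the latest update. They showed that pooling all observed ages, their method $M_2$, consistently estimates the age distribution. They then obtained $F$ and the rate $\mu=1/E[U]$ by differentiating it.

This derivative is costly. If the density of $U$ is only known to be bounded, a difference quotient of width $c$ has bias of order $c$ and variance of order $1/(nc)$. These balance at an error of $n^{-1/3}$. Any finite amount of extra smoothness still leaves the usual tradeoff polynomially slower than $n^{-1/2}$.

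Avoiding the derivative is not straightforward. The difference between two timestamps is the sum of an unknown number of update intervals, and it is biased toward long ones. Indeed, none of the methods in [1] measures $F$ directly unless updates are Poisson or the download rate is infinite. Our question is whether the derivative is forced by the problem, or only by the decision to pool the ages.

### A. Contributions

We show that the answer depends on $q=P(U>S)$, the probability that an update interval outlasts a download interval. Throughout, $U$ has a bounded density $f$ and finite variance, and functions are compared in $L^2$.

Our first contribution is a method $M_7$ that recovers $F$ from suitably reweighted timestamp differences through an exact formula. It has one fixed parameter, which must be small enough. When $q>0$, it estimates the age *density* with error $O_P(n^{-1/2})$, and both $F$ and $\mu$ with error $O_P(\sqrt{\log n/n})$ (Theorem 5). The logarithm disappears if $E[1/U]<\infty$.

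Our second contribution is the exact size of the error. If $f$ is also continuous and positive at zero, the normalized error is asymptotically a single Gaussian variable with variance $f(0)/(2\mu q)$ (Theorem 6). When $\log f$ is Lipschitz, as for exponential and Pareto updates, no estimator has a smaller local minimax error (Theorem 8).

Finally, when no update interval can outlast a download interval, differentiating $M_2$ is rate-optimal and the error is $n^{-1/3}$ (Theorem 9).

## II. RELATED WORK

Estimators of $\mu$ from last-modified times were developed for Poisson updates in [2], [3], with [3] also considering nonparametric density estimation. The general renewal case is due to [1], which leaves convergence speed open. Later work [4] handles ages that are only known to lie in intervals. With independent ages, the task becomes estimation of a decreasing density, where the cube-root rate is classical [5].

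Faster rates are known when entire update intervals are observed, either inside a window or around an inspection time. See [6] for a survey, where the condition $E[1/U]<\infty$ appears for the Cox–Vardi estimator. Under age sampling, the observer never knows whether a timestamp difference is a single interval.

Our plug-in inversion of a convolution series follows the idea of decompounding [7], which has also been applied to independently thinned renewal processes [8]. Here, whether an update is lost depends on the next interval, so those formulas do not apply. The harmonic renewal measure used below is classical [9], and the identities in Theorem 3 are elementary. What appears to be new is their use for blind sampling and the resulting rates. A $\sqrt{\log n/n}$ rate caused by a barely divergent variance is also familiar from Wicksell's problem [5].

## III. OVERVIEW

### A. Notation and Assumptions

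Let the update times $u_i$ form a stationary renewal process on the real line. The intervals $U_i=u_{i+1}-u_i$ have CDF $F$, tail $\bar F$, and density $f$. The age $A(t)$, i.e., the time since the latest update, has density $g=\mu\bar F$.

Downloads occur at $s_1<s_2<\cdots$, with $S_j=s_{j+1}-s_j$. The data are the timestamps $\tau_j=s_j-A(s_j)$ for $j\le n+1$. The schedule is independent of the updates, so we condition on it and treat it as fixed.

*Assumption 1:* For some constant $B$, we have $f\le B$ and $E[U^2]\le B$.

This implies $B^{-1/2}\le\mu\le 2B$.

*Assumption 2:* For some constants $0<\epsilon\le 1/(4B)$ and $q_0>0$,

$$\frac1n\sum_{j=1}^n\bar F(S_j)\mathbf 1_{S_j\ge\epsilon}\ge q_0. \tag{1}$$

The next condition is needed only for exact constants.

*Assumption 3:* The empirical distribution of $S_1,\dots,S_n$ converges weakly to that of a variable $S>0$, and $q:=E[\bar F(S)]>0$.

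Any renewal schedule with $q>0$ satisfies Assumption 3 almost surely. In turn, Assumption 3 gives (1) for large $n$ and some $q_0$ whenever $P(U>S>\epsilon)>0$. For constant $S=\Delta$, it suffices that $\bar F(\Delta)>0$ and $\epsilon\le\Delta$.

Measures live on $[0,\infty)$ and share a symbol with their cumulative functions. Convolutions evaluated at $x$ run over $[0,x]$. We write $\delta$ for the unit mass at zero, $\exp(W)=\sum_{i\ge0}W^{*i}/i!$, and $W\phi=\int\phi\,dW$. The $L^2$ norm is $\|\cdot\|$ and total variation is $\|\cdot\|_1$, so that $\|W*\psi\|\le\|W\|_1\|\psi\|$. Define the renewal measure and the harmonic renewal measure by

$$R:=\sum_{i\ge0}F^{*i}=\delta+r(y)\,dy,\qquad H:=\sum_{i\ge1}\frac{F^{*i}}{i},$$

and let $R_\ell$ be the restriction of $R$ to $[0,\ell]$. Put $a_n=\sqrt{\log n/n}$, let $\mathcal N$ be standard normal, and take $n$ large. Through Section V, constants $C$ and bounds $O_P(\cdot)$ depend only on $(B,\epsilon,q_0)$.

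### B. Roadmap

Section IV derives the law of timestamp differences and builds $M_7$. Section V analyzes its error, and Section VI proves the lower bounds.

## IV. TIMESTAMP DIFFERENCES

### A. Basics

It helps to read the data backward in time. Define

$$L_j:=\tau_{j+1}-s_j,\qquad Y_j:=\tau_{j+1}-\tau_j,$$

and let $\mathcal G_j$ be generated by $\tau_{j+1},\dots,\tau_{n+1}$. Download $j+1$ detects an update exactly when $L_j>0$. Let $X_i$ be the sum of $i$ independent copies of $U$. Denote by $K_\ell$ the law of the first $X_i$ that exceeds $\ell\ge0$. Its density is

$$\pi_\ell(y)=f(y)+\int_0^\ell r(v)f(y-v)\,dv,\qquad y>\ell. \tag{2}$$

*Theorem 1:* Variable $L_j$ has density $\mu\bar F(S_j-\ell)$ for $\ell<S_j$. Given $\mathcal G_j$, the difference $Y_j$ is zero if $L_j\le0$ and has law $K_{L_j}$ otherwise.

*Proof:* The first claim follows from $L_j=S_j-A(s_{j+1})$. Viewed backward from $s_{n+1}$, the updates form a delayed renewal process with the same $F$. Reaching $\tau_{j+1}$ is a stopping time, by which $\mathcal G_j$ is determined. The remaining intervals are therefore independent copies of $U$. If $L_j>0$, then $\tau_j$ is the first further point whose distance from $\tau_{j+1}$ exceeds $L_j$. ■

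The $L_j$ are dependent, but the next bound is all we need to control this.

*Theorem 2:* Under Assumption 1, bounded functions $w_j$ that vanish on $(-\infty,0]$ satisfy

$$\operatorname{Var}\sum_{j=1}^n w_j(L_j)\le C\sum_{j=1}^n\int_0^{S_j}w_j(\ell)^2\,d\ell. \tag{3}$$

*Proof:* For $u\in(s_j,s_{j+1}]$ and $j\le n$, put $\gamma(u,z)=w_j(u-s_j)\mathbf 1_{u+z>s_{j+1}}$. Put $\gamma=0$ elsewhere. The sum in (3) equals $\sum_i\gamma(u_i,U_i)$.

Let $\bar\gamma(u)=E[\gamma(u,U)]$. The terms $\gamma(u_i,U_i)-\bar\gamma(u_i)$ are martingale differences, so their sum has second moment at most $\mu\sum_j\int_0^{S_j}w_j^2$. For the remainder, Bartlett's spectral formula for a stationary renewal process [10, Sec. 8.2] states that

$$\operatorname{Var}\sum_i\bar\gamma(u_i)=\frac{\mu}{2\pi}\int\Big|\int e^{\mathrm{i}tu}\bar\gamma(u)\,du\Big|^2\,\frac{1-|\varphi(t)|^2}{|1-\varphi(t)|^2}\,dt,$$

where $\varphi$ is the characteristic function of $U$. By Plancherel's theorem, it suffices to bound the last fraction.

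For $|t|\le1/(2B^2)$, we have $1-|\varphi|^2\le Bt^2$ and $|1-\varphi|\ge|t|E[U]-Bt^2/2\ge|t|/(4B)$. For larger $|t|$, the set of $y\le\sqrt{2B}$ with $1-\cos ty<\alpha$ has length at most $C\sqrt\alpha$. Choose $\alpha$ so that its probability is at most $1/4$. Since $F(\sqrt{2B})\ge1/2$, we get $|1-\varphi|\ge E[1-\cos tU]\ge\alpha/4$. ■

### B. Inversion

A single $K_\ell$ is a complicated function of $F$. The picture simplifies once $\ell$ is averaged *uniformly*. Define

$$K:=\frac1\epsilon\int_0^\epsilon K_\ell\,d\ell,\qquad V:=\frac1\epsilon\int_0^\epsilon R_\ell\,d\ell=\Big(1-\frac y\epsilon\Big)^+R(dy).$$

*Theorem 3:* For every $\ell\ge0$,

$$\delta-K_\ell=(\delta-F)*R_\ell. \tag{4}$$

Moreover, $K$ determines $F$ and $\mu$ through

$$H(dy)=\frac{\epsilon K(dy)}{y}\ \text{ on }(0,\epsilon],\qquad R=\exp(H), \tag{5}$$

$$V*\bar F=\bar K,\qquad \mu=\frac{\|V\|_1}{\int y\,K(dy)}. \tag{6}$$

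*Proof:* Measure $F*R_\ell$ equals $R_\ell-\delta$ on $[0,\ell]$ and $K_\ell$ beyond it, which is (4). Averaging (4) and taking cumulative functions gives $V*\bar F=\bar K$. Integrating this gives the formula for $\mu$.

The sum $X_i$ is the first to exceed $\ell$ for a set of levels $\ell$ of length $X_i-X_{i-1}$. By exchangeability, $E[X_i-X_{i-1}\mid X_i]=X_i/i$. Thus, for $\phi\ge0$,

$$\int_0^\infty K_\ell\phi\,d\ell=\sum_{i\ge1}\frac{E[X_i\phi(X_i)]}{i}=\int y\,\phi(y)\,H(dy).$$

Levels $\ell\ge\epsilon$ put no mass on $[0,\epsilon]$, which gives the first part of (5). If $\psi$ is the Laplace transform of $F$, those of $H$ and $R$ are $-\log(1-\psi)$ and $1/(1-\psi)$. This gives the second part. ■

### C. Method $M_7$

The observed levels $L_j$ are not uniform, so we group them into bins and give every bin the same weight. Set

$$m=\lceil n^{1/3}\rceil,\quad h=\epsilon/m,\quad b=n^{-1/2},\quad I_k=((k-1)h,kh].$$

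Let $J_{jk}$ indicate that $L_j\in I_k$ and $S_j\ge kh$, and let $N_k=\sum_jJ_{jk}$. Method $M_7$ computes

$$\hat K:=\frac1m\sum_{k=1}^m\frac1{N_k}\sum_{j=1}^nJ_{jk}\,\delta_{Y_j},$$

where $\delta_y$ is the unit mass at $y$. It then follows (5)–(6):

$$\hat H(dy):=\frac{\epsilon\,\mathbf 1_{y\le\epsilon}}{\max(y,b)}\hat K(dy),\qquad \hat V(dy):=\Big(1-\frac y\epsilon\Big)^+\exp(\hat H)(dy),$$

$$\hat V*(1-\hat F)=1-\hat K,\qquad \hat\mu:=\frac{\|\hat V\|_1}{\int y\,\hat K(dy)},\qquad \hat g:=\hat\mu(1-\hat F).$$

Since $\hat V-\delta$ is supported away from zero, the equation for $\hat F$ is solved by forward substitution. If some $N_k=0$, the output is arbitrary. The method uses the same downloads as $M_2$.

## V. ACCURACY OF $M_7$

Assumptions 1 and 2 hold throughout this section.

### A. Basics

Since $F(\epsilon)\le1/4$, we have $R(\epsilon)\le4/3$ and $H(\epsilon)\le\log(4/3)$. Let $\chi$ be the density of $H$. For $y,\ell\le\epsilon$ and all $x\ge0$, the renewal equation and (2) give

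$$f(y)\le\chi(y)\le r(y)\le f(y)+Cy,\qquad \pi_\ell\le C,\qquad \bar K_\ell(x)\le CP(U>x-\epsilon). \tag{7}$$

By Theorem 1, the levels counted in bin $k$ have intensity

$$p_k(\ell)=\mu\sum_{j:\,S_j\ge kh}\bar F(S_j-\ell),\qquad \ell\in I_k.$$

This function lies in $[\mu nq_0,\mu n]$ and has Lipschitz constant $\mu nB$. Writing $n_k=E[N_k]=\int_{I_k}p_k$, we get

$$n/C\le mn_k\le Cn,\qquad hp_k(\ell)/n_k=1+O(h). \tag{8}$$

Define the event $\Omega=\{\sum_k(N_k/n_k-1)^2\le n^{-1/6}\}$. By (3), this sum has mean at most $Cm^2/n$, so $P(\Omega^c)\le Cn^{-1/6}$. On $\Omega$, every $N_k\ge n_k/2$.

*Theorem 4:* For any $\phi$ of at most linear growth, $\hat K\phi-K\phi=\zeta_1+\zeta_2+\zeta_3+\zeta_4$ on $\Omega$, where

$$\zeta_1=\sum_{j,k}\frac{J_{jk}}{mn_k}\big(\phi(Y_j)-K_{L_j}\phi\big),\qquad E[\zeta_1^2]\le\frac CnK\phi^2,$$

$$E[\zeta_2^2]\le\frac Cn\int_0^\epsilon(K_\ell\phi)^2d\ell,\qquad E[\zeta_3^2\mathbf 1_\Omega]\le Cn^{-7/6}K\phi^2.$$

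Term $\zeta_4$ is deterministic and linear in $\phi$. For monotone $\phi\ge0$, it satisfies $|\zeta_4|\le Ch^2(K_0\phi+K_\epsilon\phi)$. In particular,

$$E[(\hat K\phi-K\phi)^2\mathbf 1_\Omega]\le CK\phi^2/n+2\zeta_4^2. \tag{9}$$

*Proof:* Put $\phi_k=n_k^{-1}\int_{I_k}p_k(\ell)K_\ell\phi\,d\ell$ and $T_k=\sum_jJ_{jk}(\phi(Y_j)-\phi_k)$. The decomposition holds with

$$\zeta_2=\sum_{j,k}\frac{J_{jk}}{mn_k}(K_{L_j}\phi-\phi_k),\qquad \zeta_3=\frac1m\sum_k\frac{T_k}{n_k}\Big(\frac{n_k}{N_k}-1\Big),$$

$$\zeta_4=\frac1m\sum_k\phi_k-K\phi=\frac1\epsilon\sum_k\int_{I_k}\Big(\frac{hp_k(\ell)}{n_k}-1\Big)K_\ell\phi\,d\ell.$$

By Theorem 1, $\zeta_1$ is a sum of martingale differences in decreasing $j$, and its bound follows from (8). Term $\zeta_2$ has mean zero. Its bound follows from (3), (8), and $h\phi_k^2\le C\int_{I_k}(K_\ell\phi)^2d\ell$.

The same two arguments, applied to one bin, give $E[T_k^2]\le Cn\int_{I_k}K_\ell\phi^2\,d\ell$. On $\Omega$, Cauchy–Schwarz yields $\zeta_3^2\le4m^{-2}n^{-1/6}\sum_kT_k^2/n_k^2$, which proves the third bound.

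In $\zeta_4$, the factor in parentheses is $O(h)$ and integrates to zero over each bin. Hence $|\zeta_4|$ is at most $Ch^2$ times the variation of $\ell\mapsto K_\ell\phi$ on $[0,\epsilon]$. This function is monotone whenever $\phi$ is. Finally, (9) uses $(K_\ell\phi)^2\le K_\ell\phi^2$. ■

### B. Convergence Rate

Dividing by $y$ in (5) amplifies the noise near zero. The next result shows that all of this extra noise is carried by one number,

$$Z:=\hat H(\epsilon)-H(\epsilon).$$

*Theorem 5:* Under Assumptions 1 and 2,

$$\|\hat g-g\|=O_P(n^{-1/2}), \tag{10}$$

$$\|1-\hat F-e^{-Z}\bar F\|=O_P(n^{-1/2}),\qquad \hat\mu=\mu e^Z+O_P(n^{-1/2}), \tag{11}$$

$$Z=O_P\bigg(n^{-1/2}\Big(1+\int_b^\epsilon\frac{f(y)}y\,dy\Big)^{1/2}\bigg). \tag{12}$$

Thus $\|\hat F-F\|$ and $|\hat\mu-\mu|$ are $O_P(a_n)$, and they are $O_P(n^{-1/2})$ if $E[1/U]<\infty$.

*Proof:* Apply (9) to $\phi(y)=\mathbf 1_{y>x}$ and integrate over $x$ using (7). Then apply it to $\phi(y)=y$. This gives

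$$\|\hat K-K\|=O_P(n^{-1/2}),\qquad \int y\,d(\hat K-K)=O_P(n^{-1/2}). \tag{13}$$

Next, let $\psi_x(y)=\mathbf 1_{y\le x}/\max(y,b)$ for $x\le\epsilon$. Then $\hat H(x)=\epsilon\hat K\psi_x$, while (5) gives $|H(x)-\epsilon K\psi_x|\le H(b)\le Cb$. Each $\psi_x$ is monotone, so its bias $\zeta_4$ is $O(h^2\log n)=o(n^{-1/2})$. By (5) and (7),

$$K\psi_\epsilon^2\le C+C\int_b^\epsilon\frac{f(y)}y\,dy,\qquad K(\psi_\epsilon-\psi_x)^2\le C\log\frac\epsilon x.$$

The first bound and (9) prove (12). The second is integrable in $x$, so (9) also gives

$$\int_0^\epsilon\big(\hat H(x)-H(x)-Z\big)^2dx=O_P(1/n). \tag{14}$$

With probability tending to one, $\Omega$ holds and $|Z|\le\log(9/8)$. Then $\hat H(\epsilon)\le\log(3/2)$ and $\|\hat V-\delta\|_1\le1/2$. Consequently, $\hat V$ has a convolution inverse of total variation at most 2.

Put $D=\hat H-Z\delta-H$. With all measures restricted to $[0,\epsilon]$,

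$$\Gamma:=e^{-Z}\exp(\hat H)-R=D*\int_0^1\exp(H+tD)\,dt.$$

The last factor has bounded total variation. By (14), the cumulative function of $\Gamma$ is therefore $O_P(n^{-1/2})$ in $L^2[0,\epsilon]$.

Now let $W=e^{-Z}\hat V-V$. Its cumulative function is

$$W(x)=\frac1\epsilon\int_0^\epsilon\Gamma(\min(x,\ell))\,d\ell.$$

It equals a constant $w=O_P(n^{-1/2})$ for $x\ge\epsilon$, and $\|W-w\|=O_P(n^{-1/2})$. Since $W*\bar F$ is the cumulative function of $W*(\delta-F)$,

$$\|W*\bar F\|\le|w|\,\|\bar F\|+2\|W-w\|=O_P(n^{-1/2}).$$

From (6) and the definition of $\hat F$,

$$\hat V*(1-\hat F-e^{-Z}\bar F)=(K-\hat K)-W*\bar F.$$

Inverting $\hat V$ and using (13) proves the first part of (11). The second follows from (6), (13), and $\|\hat V\|_1=e^Z(\|V\|_1+w)$. Multiplying the two parts cancels $e^Z$ and gives (10). ■

### C. Limit Law

It remains to find the distribution of $Z$. Define

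$$\sigma^2:=\frac{f(0)}{2\mu q}. \tag{15}$$

*Theorem 6:* Suppose that Assumptions 1–3 hold and that $f$ is continuous at zero with $f(0)>0$. Then, jointly in distribution,

$$\frac{\hat\mu/\mu-1}{a_n}\to\sigma\mathcal N,\qquad \frac{\hat F-F}{a_n}\to\sigma\mathcal N\,\bar F\ \text{ in }L^2.$$

The limits are unchanged if the true density at stage $n$ is some $f_n$ that satisfies Assumptions 1 and 2 and $\sup|f_n/f-1|\to0$, with errors measured from its own CDF and rate.

*Proof:* By (11), it suffices to show that $Z/a_n\to\sigma\mathcal N$. Take $\phi=\psi_\epsilon$. From (7),

$$K_\ell\phi\le C\log(\epsilon/\ell),\qquad K_\ell\phi^2\le C/\max(\ell,b).$$

The first function is square-integrable, so Theorem 4 gives $Z=\epsilon\zeta_1+O_P(n^{-1/2})$.

The increments of the martingale $\epsilon\zeta_1$ are at most $C/(nb)=o(a_n)$. By the martingale central limit theorem [11, Cor. 3.1], we only need the sum of their conditional variances to be $(\sigma^2+o_P(1))a_n^2$. This sum is

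$$\sum_{j,k}\Big(\frac h{n_k}\Big)^2J_{jk}\big[K_{L_j}\phi^2-(K_{L_j}\phi)^2\big].$$

The subtracted part has mean $O(1/n)$. By (3), the other part has variance at most $Cn^{-3}/b=o(a_n^4)$. By (8), its mean is

$$(1+O(h))\sum_k\frac h{n_k}\int_{I_k}K_\ell\phi^2\,d\ell. \tag{16}$$

Using (5) and (7),

$$\int_0^\epsilon K_\ell\phi^2\,d\ell=\int_0^\epsilon\frac{y\,\chi(y)}{\max(y,b)^2}\,dy=\Big(\frac{f(0)}2+o(1)\Big)\log n.$$

Fix a small $\ell_0>0$. Bins with $kh>\ell_0$ contribute only $O(1)$ to this integral. For the others,

$$\frac1n\sum_j\bar F(S_j)\mathbf 1_{S_j>\ell_0}\le\frac{n_k}{\mu nh}\le\frac1n\sum_j\bar F(S_j)+B\ell_0.$$

Letting $n\to\infty$ and then $\ell_0\to0$, both sides approach $q$. Hence (16) is $(\sigma^2+o(1))a_n^2$. All error bounds used above are uniform under Assumptions 1 and 2, so the argument also covers $f_n$. ■

## VI. LOWER BOUNDS

### A. Basics

Both lower bounds perturb the source by adding or removing short intervals. Let $\kappa$ be a bounded function supported in $[0,c]$ such that

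$$f^\kappa:=f+\kappa-f*\kappa$$

is nonnegative. It then integrates to one. Mark its associated quantities by a superscript $\kappa$. Since $\delta-F^\kappa=(\delta-F)*(\delta-\kappa)$, we have

$$F^\kappa-F=\kappa*\bar F,\qquad \mu^\kappa=\frac{\mu}{1-\int\kappa},\qquad R=(\delta-\kappa)*R^\kappa. \tag{17}$$

The effect on the data can be computed exactly.

*Theorem 7:* For each $\ell>0$, we have $\pi^\kappa_\ell-\pi_\ell=d_\ell-f*d_\ell$, where

$$d_\ell(y)=\mathbf 1_{y>\ell}\Big(\kappa(y)+\int_0^\ell r^\kappa(v)\kappa(y-v)\,dv\Big). \tag{18}$$

*Proof:* By (17), the measure $(\delta-\kappa)*R^\kappa_\ell$ agrees with $R$ on $[0,\ell]$. Beyond $\ell$, it has density $-d_\ell$. Applying (4) to both sources gives

$$\delta-K^\kappa_\ell=(\delta-F)*(R_\ell-d_\ell)=\delta-K_\ell-(\delta-F)*d_\ell.\qquad ■$$

### B. Optimality of $M_7$

Let $\mathcal F_n$ contain all densities $f_1$ with $|f_1/f-1|\le(\log n)^{-1/4}$. Write $F_1$ and $\mu_1$ for the CDF and rate of $f_1$.

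*Theorem 8:* Suppose that Assumptions 1 and 3 hold and that $\log f$ is Lipschitz on $[0,\infty)$. For any estimators $\tilde F_n,\tilde\mu_n$ and any $z>0$,

$$\liminf_{n\to\infty}\sup_{f_1\in\mathcal F_n}P_{f_1}\big(\|\tilde F_n-F_1\|>z\sigma a_n\|\bar F\|\big)\ge P(|\mathcal N|>z),$$

$$\liminf_{n\to\infty}\sup_{f_1\in\mathcal F_n}P_{f_1}\big(|\tilde\mu_n/\mu_1-1|>z\sigma a_n\big)\ge P(|\mathcal N|>z).$$

*Proof:* Fix a real $t$ and allow constants to depend on $f$ and $t$. Set

$$c=(\log n)^{-2},\qquad \eta(y)=\frac{\mathbf 1_{b\le y\le c}}y,\qquad \theta^2=\frac{2f(0)}{\mu q\,n\log n},\qquad \kappa=t\theta\eta.$$

Then $\int\kappa=(t\sigma+o(1))a_n$ and $\sup|\kappa|\le C/\sqrt{\log n}$. Since $\log f$ is Lipschitz, $|f^\kappa/f-1|\le C/\sqrt{\log n}$, so $f^\kappa\in\mathcal F_n$ for large $n$. By (17) and continuity of translation in $L^2$,

$$\|F^\kappa-F-t\sigma a_n\bar F\|=o(a_n),\qquad \mu^\kappa/\mu-1=(t\sigma+o(1))a_n. \tag{19}$$

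We need two bounds that are uniform in $\ell$. First, the Lipschitz condition gives $f\le C\bar F$, and hence $f^\kappa\le C\bar F^\kappa$. Therefore,

$$r^\kappa=R^\kappa*f^\kappa\le CR^\kappa*\bar F^\kappa=C.$$

Second, $f$ is directly Riemann integrable, so the key renewal theorem gives $r(y)\to\mu$. Together with $r\ge f$, this implies $\inf r>0$. In (2), keep the first term if $\ell\le1$, and the integral over $[\ell-1,\ell]$ otherwise. This yields

$$\pi_\ell(y)\ge f(y-\ell)/C,\qquad y>\ell. \tag{20}$$

By Theorem 1, the likelihood ratio of $f^\kappa$ against $f$ is

$$\frac{g^\kappa(A(s_{n+1}))}{g(A(s_{n+1}))}\prod_{j=1}^n(1+\xi_j),\qquad \xi_j=\mathbf 1_{L_j>0}\Big(\frac{\pi^\kappa_{L_j}(Y_j)}{\pi_{L_j}(Y_j)}-1\Big).$$

The first factor tends to one uniformly. All expectations below are under $f$, for which $E[\xi_j\mid\mathcal G_j]=0$. Write

$$\xi_j=t\xi_j'+\xi_j'',\qquad \xi_j'=\mathbf 1_{L_j>0}\frac{\theta\eta(Y_j)}{\pi_{L_j}(Y_j)}.$$

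For $y>\ell$, the integral in (18) is at most $Ca_n$ in absolute value and vanishes beyond $\ell+c$. It follows that

$$|f*d_\ell|(y)\le Ca_n(c+\mathbf 1_{\ell<c})f(y-\ell).$$

Theorem 7 and (20) now give $|\xi_j'|+|\xi_j''|\le C/\sqrt{\log n}$, as well as

$$E[\xi_j''^2\mid\mathcal G_j]+E[\xi_j'\mid\mathcal G_j]^2\le Ca_n^2(c+\mathbf 1_{0<L_j<c}). \tag{21}$$

Since $P(0<L_j<c)\le\mu c$, the sum of (21) over $j$ has mean at most $Cna_n^2c\to0$.

For $\ell<y\le c$, formula (2) gives $\pi_\ell(y)=f(0)+O(c)$. Hence,

$$\sum_jE[\xi_j'^2\mid\mathcal G_j]=\frac{(1+o(1))\theta^2}{f(0)}\sum_jw(L_j),\qquad w(\ell)=\Big(\frac1{\max(\ell,b)}-\frac1c\Big)\mathbf 1_{0<\ell<c}.$$

Here $\int w=\log(c/b)\sim\frac12\log n$. By Theorem 1 and Assumption 3, the sum $\sum_jw(L_j)$ has mean $(1+o(1))\frac12\mu qn\log n$. By (3), its variance is at most $Cn/b$. Thus $\sum_jE[\xi_j'^2\mid\mathcal G_j]\to1$ in probability.

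The martingale central limit theorem now shows that

$$\Lambda_n:=\sum_j\big(\xi_j'-E[\xi_j'\mid\mathcal G_j]\big)\to\mathcal N,$$

and $\Lambda_n$ does not depend on $t$. By (21), $\sum_j\xi_j=t\Lambda_n+o_P(1)$. Since the $\xi_j$ are uniformly small, we also have $\sum_j\xi_j^2=\sum_jE[\xi_j^2\mid\mathcal G_j]+o_P(1)=t^2+o_P(1)$. The log-likelihood ratio is therefore

$$t\Lambda_n-t^2/2+o_P(1).$$

Given such an expansion for every $t$, the Hájek–Le Cam minimax theorem [12, Sec. 3.11] states that any statistics $\tilde t_n$ satisfy

$$\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}P_t(|\tilde t_n-t|>z')\ge P(|\mathcal N|>z').$$

Apply this with $z'>z$ to $\langle\tilde F_n-F,\bar F\rangle/(\sigma a_n\|\bar F\|^2)$ and to $(\tilde\mu_n/\mu-1)/(\sigma a_n)$. Using (19) and letting $z'\downarrow z$ completes the proof. ■

By the last part of Theorem 6, method $M_7$ attains both bounds with equality, provided $B$ and $\epsilon$ are chosen so that Assumptions 1 and 2 hold throughout $\mathcal F_n$.

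### C. Slow Sampling

Our final result shows that the condition $q>0$ cannot be dropped.

*Theorem 9:* Suppose that $S_j\ge\Delta$ for all $j$ and that $B\Delta>1$. Consider the densities that are bounded by $B$ and supported in $[0,\Delta]$. Uniformly over this class, differentiating $M_2$ estimates $\mu$, and $F$ in $L^2$, with error $O_P(n^{-1/3})$. Conversely, there is $\alpha>0$ such that, for large $n$, every estimator of either quantity has error at least $\alpha n^{-1/3}$ with probability at least $1/4$ at some density in the class.

*Proof:* For the upper bound, take $c=n^{-1/3}$ and

$$\tilde g(x)=\frac1{nc}\sum_j\mathbf 1_{x\le A(s_{j+1})<x+c}.$$

Its bias is at most $\mu Bc$. Since $A(s_{j+1})=S_j-L_j$ with $L_j>0$, its variance is at most $C/(nc)$ by (3). Estimators $\tilde g(0)$ and $1-\tilde g/\tilde g(0)$ thus have the stated error.

For the lower bound, choose the time unit so that $\Delta>1$ and $B>1$. Let $f$ be uniform on $[0,1]$ and let $\kappa=-\frac12\mathbf 1_{[0,c]}$. For small $c$, density $f^\kappa$ belongs to the class and is supported in $[0,1+c]$. By (17), both $|\mu^\kappa-\mu|$ and $\|F^\kappa-F\|$ are at least $c/C$. Under either source, every $L_j\ge(\Delta-1)/2>c$.

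For uniform $U$, we have $r(y)=e^y$ on $[0,1]$ and $r(y)=\int_{y-1}^yr$ afterward, so $1\le r\le e$. As $\kappa\le0$, (17) gives $r^\kappa\le r$. Fix $\ell\ge(\Delta-1)/2$. By (18), $d_\ell$ is $O(c)$ and supported in $[\ell,\ell+c]$. Thus $f*d_\ell$ is $O(c^2)$ and supported in $[\ell,\ell+1+c]$. Also, (2) gives $\pi_\ell(\ell+z)\ge(1-z)/C$ for $0<z<1$.

Now use

$$\big(\sqrt{\pi_\ell^\kappa}-\sqrt{\pi_\ell}\big)^2\le\min\big(|\pi^\kappa_\ell-\pi_\ell|,\ (\pi^\kappa_\ell-\pi_\ell)^2/\pi_\ell\big).$$

The second bound contributes $O(c^3)$ on each of the ranges $z\in(0,c]$ and $z\in(c,1-c]$. The first contributes $O(c^3)$ on $z\in(1-c,1+c]$. The squared Hellinger distance between $K_\ell$ and $K_\ell^\kappa$ is therefore $O(c^3)$, uniformly in $\ell$.

The two age densities differ by $O(c)$ in $L^1$. Integrating out $\tau_1,\tau_2,\dots$ in turn with Theorem 1, the Hellinger affinity of the two data distributions is at least $(1-Cc)(1-Cc^3)^n$. If $c$ is a small multiple of $n^{-1/3}$, this exceeds $0.9$, and the total variation distance is below $1/2$. Any estimator then misses by half the separation, with probability at least $1/4$, under one of the two sources. ■

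### D. Discussion

Formula (15) has a simple informal reading. A short interval of length $y$ is revealed when a download falls inside it and the update that ends it survives until the next download. The first event has probability proportional to $y$, and the second has probability about $q$. Undoing this selection costs a variance proportional to $q^{-1}\int f(y)\,dy/y$. The integral is cut off at $n^{-1/2}$, below which intervals are almost never revealed.

The schedule enters the optimal constant only through $q=E[\bar F(S)]$. If $f$ is nonincreasing, then $\bar F$ is convex and $q\ge\bar F(E[S])$. Constant intervals therefore give the *largest* $\sigma^2$ among renewal schedules with the same download rate. For the example $\bar F(x)=(1+x)^{-3}$ of [1] with $E[S]=1$, we get $\sigma^2=6$ under constant $S$ and $\sigma^2\approx2.52$ under exponential $S$.

These comparisons are asymptotic. The remainder in (11) is smaller than the leading term only by a factor of $\sqrt{\log n}$, so the limit law may be approached slowly. We have not evaluated $M_7$ in finite samples.

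## VII. CONCLUSION

This paper determined how accurately last-modified timestamps reveal a renewal source with bounded density and finite variance. If update intervals sometimes outlast download intervals, no derivative is needed. The age density can then be estimated in $L^2$ at the parametric rate, and the update distribution within a factor of $\sqrt{\log n}$ of it. The resulting constant is optimal when the density has a Lipschitz logarithm. If update intervals never outlast download intervals, the cube-root rate cannot be improved.

Open directions include uniform-norm versions of these results, unbounded densities, and schedules that adapt to earlier timestamps.

## REFERENCES

[1] X. Li, D. B. H. Cline, and D. Loguinov, "Temporal Update Dynamics under Blind Sampling," extended version of a paper in *Proc. IEEE INFOCOM*, 2015.

[2] J. Cho and H. Garcia-Molina, "Estimating Frequency of Change," *ACM Trans. Internet Technol.*, vol. 3, no. 3, pp. 256–290, 2003.

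[3] N. Matloff, "Estimation of Internet File-Access/Modification Rates from Indirect Data," *ACM Trans. Model. Comput. Simul.*, vol. 15, pp. 233–253, 2005.

[4] D. Xiao, X. Li, D. B. H. Cline, and D. Loguinov, "Estimation of DNS Source and Cache Dynamics under Interval-Censored Age Sampling," in *Proc. IEEE INFOCOM*, 2018.

[5] P. Groeneboom and G. Jongbloed, *Nonparametric Estimation under Shape Constraints*. Cambridge University Press, 2014.

[6] R. D. Gill and N. Keiding, "Product-Limit Estimators of the Gap Time Distribution of a Renewal Process under Different Sampling Patterns," *Lifetime Data Analysis*, vol. 16, no. 4, pp. 571–579, 2010.

[7] B. Buchmann and R. Grübel, "Decompounding: An Estimation Problem for Poisson Random Sums," *Ann. Statist.*, vol. 31, no. 4, pp. 1054–1074, 2003.

[8] N. Antunes and V. Pipiras, "Probabilistic Sampling of Finite Renewal Processes," *Bernoulli*, vol. 17, no. 4, pp. 1285–1326, 2011.

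[9] P. Greenwood, E. Omey, and J. L. Teugels, "Harmonic Renewal Measures," *Z. Wahrsch. Verw. Gebiete*, vol. 59, pp. 391–409, 1982.

[10] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vol. I, 2nd ed. Springer, 2003.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
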